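# SHARP EVALUATION COMPLEXITY FOR UNSCALED KKT TESTS USING HIGH-ORDER MODELS OF THE SQUARED INFEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin, Gardenghi, Martínez, Santos, and Toint [*SIAM J. Optim.*, 26 (2016), pp. 951–967] showed that $O(\epsilon^{1-2(p+1)/p})$ evaluations of derivatives up to order $p$ yield either an unscaled $\epsilon$-approximate KKT point, with multipliers proportional to the constraint values, or an approximate critical point of the infeasibility. We prove that this order is optimal for their stopping tests, in unrestricted dimension, in two settings. If only the squared norm of the nonlinear constraints is assumed uniformly smooth, it is optimal for every $p\ge1$ among all methods, including randomized ones. If the constraints themselves are uniformly smooth, it is optimal for every odd $p\ge3$ among deterministic methods that use $p$ derivatives of the squared norm and at most $(p-1)/2$ derivatives of the constraints, although $O(\epsilon^{-(p+1)/p})$ evaluations suffice with $p$ derivatives of the constraints. More generally, let the tolerance on the gradient of the infeasibility be $\sigma_1\epsilon^{\sigma_2}$, where $0<\sigma_1\le1/4$ throughout and $1\le\sigma_2\le2$. From an approximately feasible start, the exact order in both settings is $\epsilon^{-1-(1+\sigma_2)/p}$.

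**Key words.** nonlinear programming, complexity, lower bounds, approximate KKT point

**AMS subject classifications.** 90C30, 90C60, 65K05, 68Q25

## 1. Introduction

The worst-case cost of smooth unconstrained minimization is well understood. With derivatives up to order $p$, a number of evaluations of order $\epsilon^{-(p+1)/p}$ is sufficient [3] and necessary [4] to reduce the gradient below $\epsilon$. For general constraints, Birgin et al. [2] proposed the two-phase FTarget algorithm. It stops at an unscaled approximate KKT point, or at an infeasible point where the gradient of the squared violation is at most $\sigma_1\epsilon^{\sigma_2}$. Its second phase takes $O(\epsilon^{1-(1+\sigma_2)(p+1)/p})$ evaluations, and larger values of $\sigma_2\in[1,2]$ handle more degenerate problems.

Even for $\sigma_2=1$, this exceeds the unconstrained order by a factor $\epsilon^{-1/p}$. The same factor appears in the bound of Cartis, Gould, and Toint [5] for scaled KKT conditions. For $p=1,2$, it also appears in the bounds of Goyens and Grapiglia [8] for the quadratic penalty method under a Polyak–Łojasiewicz condition. All these methods model the squared violation. Martínez [10] avoids the factor, for objective evaluations, by keeping the constraints in the subproblems. The recent lower bounds of Hamaguchi, Marumo, and Takeda [9] concern convex feasible sets. None of these results decides whether the factor is necessary for the tests of [2].

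This paper determines how far the Phase 2 bounds of [2] can be improved in unrestricted dimension. For the stopping tests of [2], with $\sigma_1\le 1/4$, the exact order is $\epsilon^{-1-(1+\sigma_2)/p}$ in each of the following cases.

1. The squared norm of the nonlinear constraints is uniformly smooth, which is the smoothness that the analysis in [2] uses. Here $p\ge1$ and the method are arbitrary.
2. The constraints themselves are uniformly smooth, $p\ge3$ is odd, and the method is deterministic and obtains derivatives of order above $(p-1)/2$ only from the squared norm.

Thus the bound of [2] for $\sigma_2=1$ is optimal in both cases, and its other Phase 2 bounds can be reduced by exactly the factor $\epsilon^{\sigma_2-1}$. In the second case, modeling the individual constraints saves at least a further factor $\epsilon^{1/p}$.

We use the resisting-oracle principle [11], random hidden directions [12, 4], and the chain function of [4]. Chains of degree $p+1$ are familiar from convex lower bounds [1], and a quadratic over a known polytope is used against first-order methods in [9]. There are two new ingredients. One is a nonconvex chain that is a sum of squares of small, uniformly smooth functions. The other is a way of running about $1/\epsilon$ chains in succession without passing either stopping test.

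Section 2 describes the problems, tests, and methods. The lower bounds are proved in section 3 and the upper bounds in section 4. Section 5 discusses their scope, and section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map, and $D^s$ is the derivative of order $s$. If a variable $x$ is constrained to a box, $\bar x$ is its projection onto that box. A direction $d$ is *feasible* at $\bar x$ if $\bar x+td$ lies in the box for small $t>0$. The normal cone $\mathcal N(\bar x)$ consists of the $\nu$ with $\nu^Td\le0$ for all such $d$. The letter $C$ denotes positive constants depending only on $p$.

## 2. The problem and two classes of methods

We study

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\in\mathcal B, \tag{2.1}$$

where $f$ is a known linear function with $\|\nabla f\|\le1$ and $\mathcal B$ is a known box. This is the form to which general problems are reduced in [2, (3.10)], except that we allow two-sided bounds. The infeasibility measure is

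$$\theta(x)=\|c(x)\|^2+\|x-\bar x\|^2.$$

Throughout, $\epsilon\in(0,1/2]$, $\sigma_1\in(0,1/4]$, $\sigma_2\in[1,2]$, and

$$\xi=\epsilon^{\sigma_2-1}\in[\epsilon,1],\qquad \psi=\sigma_1\epsilon^{\sigma_2}=\sigma_1\xi\epsilon.$$

### 2.1. The stopping tests

A method must find a point satisfying either

$$\theta(x)\le\epsilon^2\ \text{ and }\ \big\|\nabla f+\pi\nabla(\|c\|^2)(x)+\nu\big\|\le\epsilon\ \text{ for some }\pi\ge0,\ \nu\in\mathcal N(\bar x), \tag{K}$$

or

$$\theta(x)>0.99\,\epsilon^2\ \text{ and }\ \|\nabla\theta(x)\|\le\psi. \tag{D}$$

Test (K) is the unscaled KKT test with multipliers $2\pi c(x)$. Consider FTarget with both accuracy thresholds equal to $\epsilon$. If it stops at Step T4, then (K) holds with $\pi=1/(2(f(x)-t_k))$ and $\nu=2\pi(x-\bar x)$. If it stops at Step F2 or T3, then (D) holds.

### 2.2. Assumptions and available information

Let $L\ge1$.

*Assumption A1.* The starting point satisfies $\theta(x_0)\le0.99\,\epsilon^2$, and $|f(x)|\le L$ whenever $\theta(x)\le\epsilon^2$.

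*Assumption A2.* The map $c$ is of class $C^{p+1}$, and $\|D^{p+1}(\|c\|^2)\|\le L$ everywhere.

*Assumption A3.* $\|D^sc\|\le L$ everywhere for $0\le s\le p+1$.

Under A1–A2 the Phase 2 bound in [2, Theorem 3.6] holds with a uniform constant. Indeed, the inner solver described there needs only a Lipschitz constant for $D^p(\|c\|^2)$.

A *general method* receives $c$ and all its derivatives at each evaluation point, and may be randomized. A *squared-norm method of order $p$* is deterministic. It receives the derivatives of $\|c\|^2$ of orders $0,\dots,p$, and those of $c$ of order at most $(p-1)/2$. FTarget with the high-order inner solver of [2] is an example. Methods of both kinds may evaluate anywhere and have unlimited memory and computing power. The returned point counts as an evaluation point.

## 3. Hard problems and lower bounds

Our problems satisfy $\|c\|^2=c_0^2+w$ in the relevant region. The term $c_0$ ties the objective to the progress made, and $w$ contains chains whose directions can be discovered only one at a time. To avoid (D), we keep $w$ well below $\epsilon^2$ on the box. For $\sigma_2=1$ this leaves room only for a short chain, so many chains must be switched on in turn. Doing so increases $w$ while $f$ decreases, which would normally produce a point satisfying (K), because $\pi$ is unrestricted. The weights of section 3.2 prevent this.

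### 3.1. Two kinds of blocks

Fix a nondecreasing $C^\infty$ function $\iota$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Set

$$\zeta(t)=1-\iota(t-1),\qquad \phi(t)=\tfrac14(2+\tanh t)\in(\tfrac14,\tfrac34).$$

A *sign vector* is a vector $u\in\mathbb R^n$ with entries $\pm1/\sqrt n$. Let

$$\mathcal Q=[-5/\sqrt n,\,5/\sqrt n]^n,\qquad e_u(X)=\zeta(\|X\|^2/49)\,u^TX.$$

Then $|e_u|\le10$, and the derivatives of $e_u$ of each order are bounded independently of $n$. Suppose that $X$ is within distance $1$ of $\mathcal Q$ and that $e_u(X)\le3$. Then $\|X\|\le6$ and $u^T\bar X\le4$. Hence $d=(5u-\bar X)/10$ satisfies

$$\nabla e_u(X)=u,\qquad d\text{ is feasible at }\bar X,\qquad\|d\|\le1,\qquad u^Td\ge1/10. \tag{3.1}$$

Let $C_0\ge1$, $r>0$, and the integer $T\ge1$ satisfy

$$Tr\le1,\qquad r\le1/C_0,\qquad r^p\ge C_0\epsilon^3. \tag{3.2}$$

**Definition 1.** A *block* is a $C^\infty$ function $G(Y,\alpha,\beta)\ge0$ of $Y=(Y_1,\dots,Y_{2T})\in(\mathbb R^n)^{2T}$ and two scalars, together with a compact box $\mathcal Y\ni0$ for $Y$, with the following properties.

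- **(B1)** $\|D^sG\|\le C_0$ everywhere for $0\le s\le p+1$.
- **(B2)** If $\|Y-\bar Y\|\le\epsilon$, then $G+|\partial_\beta G|\le C_0Tr^{p+1}$ and $|\partial_\alpha G|\le C_0r^{p+1}$.
- **(B3)** If $\|Y-\bar Y\|\le\epsilon$, $\alpha\ge1$, and $|\beta|\le10$, then either (a) $d^T\nabla_YG\le-r^p/C_0$ for some feasible direction $d$ at $\bar Y$ with $\|d\|\le1$, or (b) $\partial_\beta G\le-Tr^{p+1}/C_0$.

The first block adapts the chain of [4]. Given sign vectors $u_1,\dots,u_{2T}$, put $a_0=\iota(\alpha)$, $a_i=e_{u_i}(Y_i)/r$, and

$$\Upsilon(a,b)=\iota(a)\phi(b)-\iota(-a)\phi(-b),\qquad\kappa_0=\frac{\phi'(1)}{2\max\iota'}<1.$$

Define

$$G^{\rm I}=r^{p+1}\Big[3T-\sum_{i=1}^{2T}\Upsilon(a_{i-1},a_i)-\kappa_0\,\phi(\beta)\sum_{i=T+1}^{2T}\iota(|a_i|)\Big],\qquad\mathcal Y=\mathcal Q^{2T}.$$

**Lemma 3.1.** *If $C_0$ is large enough in terms of $p$ and (3.2) holds, then $G^{\rm I}$ is a strictly positive block.*

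*Proof.* Since $|\Upsilon|\le3/4$, the bracket lies between $3T/4$ and $9T/2$. Property (B2) follows, because $\alpha$ enters only one summand.

Along a unit direction $(d,d_\alpha,d_\beta)$, the derivative of order $s$ of a summand with index $i$ is at most

$$C\big(|d_\alpha|+|d_\beta|+(\|d_{i-1}\|+\|d_i\|)/r\big)^s$$

in absolute value, where $d_0=0$. The sum over $i$ is at most $C(T+\sqrt T/r+r^{-s})$. This gives (B1).

For (B3), we have $a_0=1$. If all $|a_i|\ge1$, then $\partial_\beta G^{\rm I}=-\kappa_0\phi'(\beta)Tr^{p+1}$, which gives (b). Otherwise take the first $i$ with $|a_i|<1$. The function $\Upsilon$ is nondecreasing in both arguments. Since $|a_{i-1}|\ge1$, the derivative of $\Upsilon(a_{i-1},a_i)$ in $a_i$ is $\phi'(a_i)\ge\phi'(1)$. Therefore $\partial G^{\rm I}/\partial a_i\le-r^{p+1}\phi'(1)/2$, and (3.1) applied to $Y_i$ gives (a). ∎

The square root of $G^{\rm I}$ need not be uniformly smooth. Our second block is a sum of squares of uniformly smooth functions, and it requires hidden vectors that are almost nonnegative. Let

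$$\eta=1/(48p),\qquad m=2/\eta^2,\qquad n=mn'.$$

Call $u\in\mathbb R^n$ *admissible* if $\|u\|\le1$ and $\|u-v\|\le\eta$ for some $v$ having $n'$ entries equal to $1/\sqrt{n'}$ and all others zero.

**Lemma 3.2.** *Every subspace of dimension at most $n'$ is orthogonal to an admissible vector.*

*Proof.* Let $P$ be the orthogonal projector onto the subspace. Split the coordinates into $n'$ groups of size $m$. Form the support of $v$ by choosing one coordinate from each group, uniformly and independently. Then $\|\mathbb Ev\|^2=1/m$ and $\operatorname{Cov}v\preceq I/(mn')$, so $\mathbb E\|Pv\|^2\le2/m=\eta^2$. Choose $v$ with $\|Pv\|\le\eta$ and set $u=v-Pv$. ∎

Now let $p=2q-1\ge3$, and let $u_1,\dots,u_{2T}$ be admissible. Introduce the scalars $Y_0=r\iota(\alpha)$ and $u_0=1$, and put

$$a_i=u_i^TY_i/r,\qquad V_i=(Y_{i-1},Y_i).$$

Let $\phi_i=1/2$ for $i\le T$ and $\phi_i=\phi(\beta)$ for $i>T$. Regarding tensors as Euclidean vectors, set

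$$U_i=(u_{i-1},0)^{\otimes q},\qquad W_i=(u_{i-1},0)^{\otimes(q-1)}\otimes(0,u_i),\qquad B_i=\tfrac12(U_iW_i^T+W_iU_i^T).$$

Then $\|B_i\|\le1$ and

$$B_iV_i^{\otimes q}=\tfrac12r^q\big(a_{i-1}^{q-1}a_i\,U_i+a_{i-1}^q\,W_i\big). \tag{3.3}$$

For a constant $\Lambda>0$, define

$$R(Y,\alpha,\beta)=\zeta(\|Y\|^2)\Big(\sqrt\Lambda\,r^{q-2}(\|Y_i\|^2-r^2),\ \ (I-\phi_iB_i)^{1/2}V_i^{\otimes q}\Big)_{i=1}^{2T}.$$

Finally, let $G^{\rm II}=\|R\|^2$ and $\mathcal Y=(r\mathcal P)^{2T}$, where $\mathcal P=[0,10/\sqrt{n'}]^n$.

**Lemma 3.3.** *Let $p\ge3$ be odd. If $\Lambda$ and then $C_0$ are large enough in terms of $p$ and (3.2) holds, then $G^{\rm II}$ is a block, and $\|D^sR\|\le C$ everywhere for $0\le s\le p+1$.*

*Proof.* The map $(Y_0,Y)\mapsto(V_i^{\otimes q})_i$ is the diagonal of a $q$-linear map of norm at most $2^{q/2}$, because

$$\sum_i\prod_{s=1}^q\|V_i^{(s)}\|^2\le\prod_{s=1}^q\sum_i\|V_i^{(s)}\|^2.$$

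Likewise, $Y\mapsto(\|Y_i\|^2)_i$ comes from a bilinear map of norm at most $1$. The constant vector $(r^q)_i$ has norm at most $\sqrt2$. Since $\|\phi_iB_i\|\le3/4$, the binomial series bounds each $\beta$-derivative of $(I-\phi_iB_i)^{1/2}$. As $R$ vanishes for $\|Y\|^2\ge2$, the bounds on $D^sR$ and property (B1) follow.

Put $X_i=Y_i/r$ and suppose that $\|Y-\bar Y\|\le\epsilon$. By (3.2) and $p\ge3$,

$$\|X_i-\bar X_i\|\le\epsilon/r\le C_0^{-1/3}. \tag{3.4}$$

Points of $\mathcal P$ have norm at most $10\sqrt m$. Thus $\|Y\|\le10\sqrt{2mr}+r<1$ for large $C_0$, and near $Y$ we have $G^{\rm II}=r^{p+1}E$, where

$$E=\sum_{i=1}^{2T}\Big[\Lambda(\|X_i\|^2-1)^2+(\|X_{i-1}\|^2+\|X_i\|^2)^q-\phi_i\,a_{i-1}^pa_i\Big].$$

This proves (B2).

We first verify (B3) when every $X_i$, $i\ge1$, lies in $\mathcal P$. We have $a_0=1$ and $\nabla_{X_i}E=b_iX_i-g_iu_i$, where

$$0\le b_i-4\Lambda(\|X_i\|^2-1)\le C,\qquad g_i=\phi_ia_{i-1}^p+p\,\phi_{i+1}a_i^{p-1}a_{i+1},\qquad |g_i|\le C.$$

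Here $a_{2T+1}=0$, and the constants do not depend on $\Lambda$. If some $\|X_i\|>2$, the derivative of $E$ along the feasible direction $-X_i/\|X_i\|$ is at most $-24\Lambda+C\le-1$. This gives (a).

Assume then that all $\|X_i\|\le2$. Admissibility and $X_i\ge0$ imply $a_i\ge-2\eta$ for all $i$. If all $a_1,\dots,a_{2T}$ are at least $1/4$, then $\partial_\beta E\le-\phi'(\beta)4^{-p-1}T$, which gives (b). Otherwise take the first $i$ with $a_i<1/4$. As $p-1$ is even,

$$g_i\ge\tfrac14\,4^{-p}-\tfrac34\,p\,4^{1-p}\,2\eta=4^{-p}/8.$$

Let $v$ be associated with $u_i$ as in the definition of admissibility. Obtain $v'$ from $v$ by zeroing the coordinates in which $X_i$ is at its upper bound. There are at most $4n'/100$ such coordinates, so

$$u_i^Tv'\ge0.96-\eta\ge0.9,\qquad 0\le X_i^Tv'\le a_i+2\eta\le0.3.$$

If $\|X_i\|\le1/2$, then $b_i\le0$ for large $\Lambda$, and we take $d=v'$. If $\|X_i\|>1/2$, we take $d=v'-tX_i$ with $t=X_i^Tv'/\|X_i\|^2\in[0,1.2]$. In both cases $d$ is nonnegative at active lower bounds and nonpositive at active upper bounds, so it is feasible. Moreover,

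$$\|d\|\le1,\qquad b_iX_i^Td\le0,\qquad u_i^Td\ge0.6.$$

Hence $d^T\nabla_{X_i}E\le-0.6\cdot4^{-p}/8$, which gives (a).

For general $Y$, apply this argument at $\bar Y$. Each $\nabla_{X_i}E$, and each summand of $\partial_\beta E$, depends on at most three consecutive $X$'s. It is $C$-Lipschitz when these are within distance $1$ of $\mathcal P$. By (3.4), the negative bounds just obtained persist at $Y$ up to a factor $2$, provided $C_0$ is large. ∎

### 3.2. Running the blocks in succession

Fix one of the two kinds of block, with its constant $C_0$, and put $\Gamma=200C_0$. We will choose a small $\ell\in(0,1]$ and then a small $\delta\in(0,1]$, both depending only on $p$. The constants $C$ below are independent of these choices. Set

$$r=(\Gamma\xi\epsilon^2/\delta)^{1/p},\qquad T=\lfloor\ell/r\rfloor,\qquad J=\lfloor1/\epsilon\rfloor. \tag{3.5}$$

We take $\epsilon$ small enough that (3.2) holds, $\epsilon\le\ell$, $Tr\ge\ell/2$, and $T\ge2C_0^2$.

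The variable is $x=(z,y)$, the objective is $f(x)=z$, and $x_0=0$. The scalar $z$ is constrained to $[-3,3]$. For each $j=1,\dots,J$, the vector $y$ contains variables $Y^j\in\mathcal Y$ and $Z_j\in\ell\mathcal Q$. These bounds define $\mathcal B$.

Block $j$ has its own vectors $u_{j,1},\dots,u_{j,2T}$. It also has a *key vector* $\hat u_j$, which is a sign vector. Put

$$k_0=1,\qquad k_j=e_{\hat u_j}(Z_j/\ell),\qquad G_j=G(Y^j,k_{j-1},k_j).$$

Let $\gamma(t)=\zeta(t-1)$ and $h(t)=\int_0^t\iota(s)\iota(4-s)\,ds$. Thus $\gamma=1$ on $(-\infty,2]$, $\gamma=0$ on $[3,\infty)$, $0\le h\le4$, $h'\ge0$, and $h'=1$ on $[1,3]$. Define

$$S_j=\sum_{1\le i<j}\gamma(k_i),\qquad A_j=\zeta(k_j)e^{-S_j},\qquad w=\delta\sum_{j=1}^JA_j^2G_j,\qquad H=-\frac1{4J}\sum_{j=1}^Jh(k_j).$$

Note that $H\in[-1,0]$. Fix a nondecreasing $C^\infty$ function $\chi$, bounded together with each of its derivatives, such that $\chi(z)=z$ on $[-4,4]$. Put $c_0=\xi(H-\chi(z))$. The constraints of our two problems are

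$$c^{\rm I}=(1-\iota(k_J))\sqrt{c_0^2+w}\qquad\text{with }G=G^{\rm I},$$

$$c^{\rm II}=\Big(c_0,\ \big(\sqrt\delta\,A_j\,R(Y^j,k_{j-1},k_j)\big)_{j=1}^J\Big)\qquad\text{with }G=G^{\rm II}.$$

The function $c^{\rm I}$ is $C^\infty$, because $w>0$ where $k_J<3/2$ and its first factor vanishes where $k_J\ge1$. For both problems, $\|c\|^2=c_0^2+w$ on the open set $\{k_J<1/2\}$. Both are feasible: take $Z_j=5\ell\hat u_j$ and $Y^j=0$ for all $j$, and $z=H$.

**Lemma 3.4.** *For suitable $\ell$ and $\delta$, and small $\epsilon$,*

$$w\le\epsilon^2/100\ \text{ on }\mathcal B,\qquad\|\nabla^2w\|\le1\ \text{ and }\ \|\nabla H\|\le1/20\ \text{ everywhere}. \tag{3.6}$$

*For some $L$ depending only on $p$, problem I satisfies A1–A2 and problem II satisfies A1–A3.*

*Proof.* Let $\mathcal J=\{j\ge1:k_j\le2\}$. If $j\notin\mathcal J$, then $A_j$ vanishes locally. If $j\in\mathcal J$, then $S_{j+1}=S_j+1$. Therefore

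$$\sum_{j\in\mathcal J,\ j\ge i}e^{-aS_j}\le2e^{-aS_i}\qquad(a\ge1). \tag{3.7}$$

By (B2) and (3.5), $w\le2C_0\Gamma\ell\epsilon^2$ on $\mathcal B$. This is at most $\epsilon^2/100$ for small $\ell$.

Consider first derivatives with respect to $k=(k_1,\dots,k_J)$. Since $\gamma\ge0$ has a bounded second derivative, $(\gamma')^2\le C\gamma$, and hence $\|\nabla S_j\|\le C\sqrt{S_j}$. The higher derivatives of $S_j$ are diagonal tensors with bounded entries. It follows that

$$\|D^sA_j\|\le C(1+S_j)^{s/2}e^{-S_j}\le Ce^{-S_j/2}\qquad(0\le s\le p+1).$$

By (3.7), $\sum_j\|D^sA_j\|^2\le C$.

The map $(Z_j)_j\mapsto k$ acts on each $Z_j$ separately, so its derivative of order $s\ge1$ has norm at most $C\ell^{-s}$. The chain and product rules and (B1) now give, in the original variables,

$$\|D^sw\|\le C\delta\ell^{-s},\qquad\|D^sH\|\le C\ell^{-s},\qquad\|\nabla H\|\le C/(\ell\sqrt J).$$

This proves (3.6) for small $\delta$ and $\epsilon$, and gives A2 for problem I. For problem II, the same rules and the bounds on $D^sR$ give A3, which implies A2 after increasing $L$. Finally, $\theta(0)\le\epsilon^2/100$, and $|z|\le4$ wherever $\theta\le\epsilon^2$. Hence A1 holds. ∎

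The next two lemmas show that neither test can be passed before the last key has moved.

**Lemma 3.5.** *No point with $k_J<1/2$ satisfies (D).*

*Proof.* Suppose that $\theta(x)>0.99\epsilon^2$. We have

$$\partial_z\theta=2\xi^2(\chi(z)-H)\chi'(z)+2(z-\bar z).$$

For $|z|>3$ the two terms cannot have opposite signs. The first has magnitude at least $4\xi^2$ if $3<|z|\le4$, and the second has magnitude at least $2$ if $|z|>4$. If $|z|\le3$ and $|c_0|\ge\epsilon/2$, then $|\partial_z\theta|=2\xi|c_0|\ge\xi\epsilon$. In all these cases $\|\nabla\theta\|>\psi$.

In the remaining case, $\Delta=\|y-\bar y\|$ satisfies $w(y)+\Delta^2>0.74\epsilon^2$. Since $w\ge0$, (3.6) gives $\|\nabla w(\bar y)\|\le\sqrt{2w(\bar y)}\le\epsilon/5$. Thus

$$w(y)\le\epsilon^2/100+\epsilon\Delta/5+\Delta^2/2,$$

which forces $\Delta>\epsilon/2$. Consequently,

$$\|\nabla_y\theta\|\ge2\Delta-(\epsilon/5+\Delta)-2\xi|c_0|\,\|\nabla H\|>\frac\epsilon2-\frac\epsilon5-\frac\epsilon{20}=\frac\epsilon4\ge\psi.\qquad∎$$

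**Lemma 3.6.** *If $\ell$ is small enough in terms of $p$, no point with $k_J<1/2$ satisfies (K).*

*Proof.* Suppose that (K) holds. Then $|z|\le4$ and $\xi|H-z|\le\epsilon$, so $|z|\le2$ and the bounds on $z$ are inactive. With $\mu=2\pi\xi c_0$, the $z$-component of (K) gives $|1-\mu|\le\epsilon$. Hence

$$\mu\ge1/2,\qquad\pi\ge1/(4\xi\epsilon). \tag{3.8}$$

Write $\partial_i$ for the partial derivative in $k_i$. Taking the inner product of the $Z_i$-component of (K) with the direction in (3.1), we obtain

$$\mu\,\partial_iH+\pi\,\partial_iw\ge-10\ell\epsilon\qquad\text{whenever }k_i\le3. \tag{3.9}$$

Let $j$ be the first index with $k_j<1$, and put $\lambda=\delta A_j^2=\delta e^{-2S_j}$. Since $k_{j-1}\ge1$, property (B3) applies to block $j$. We claim that

$$\pi\lambda r^p\le40C_0\epsilon. \tag{3.10}$$

In case (a) this follows from the $Y^j$-component of (K), because $\nabla_{Y^j}\|c\|^2=\lambda\nabla_{Y^j}G_j$. In case (b), all the weights are locally independent of $k_j$, and $k_j$ enters only $G_j$ and, if $j<J$, $G_{j+1}$. Since $A_{j+1}\le A_j$, properties (B2) and (B3) give

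$$\partial_jw\le-\lambda r^{p+1}(T/C_0-C_0)\le-\lambda r^p\ell/(4C_0).$$

As $\partial_jH\le0$, inequality (3.9) again yields (3.10).

By (3.5) and (3.8), $\pi\lambda r^p\ge50C_0e^{-2S_j}$. Together with (3.10), this shows that $S_j>0$. There is therefore a largest $i$ with $1\le i<j$ and $k_i<3$. It satisfies $1\le k_i<3$ and $S_j\le S_i+1$.

Only the terms of $w$ with index $j'\ge i$ depend on $k_i$. For these,

$$A_{j'}^2+|\partial_i(A_{j'}^2)|\le Ce^{-2S_{j'}},$$

and the left side vanishes unless $j'\in\mathcal J$. Hence (B2) and (3.7) give

$$|\partial_iw|\le C\delta e^{-2S_i}Tr^{p+1}\le C\lambda\ell r^p.$$

By (3.10), $\pi|\partial_iw|\le C\ell\epsilon$. On the other hand, $h'(k_i)=1$, so $\mu\,\partial_iH\le-1/(8J)\le-\epsilon/8$. This contradicts (3.9) when $(C+10)\ell<1/8$. ∎

### 3.3. Counting evaluations

Let $N=JT$. Assign to $u_{j,i}$ the *rank* $(j-1)T+\min[i,T]$, and to $\hat u_j$ the rank $jT$. A key vector is *dormant* at $x$ if $|k_j|<1/2$. A vector $u_{j,i}$ is dormant if its quantity $a_i$ satisfies $|a_i|<1/2$ in problem I, or $a_i=0$ in problem II.

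The *answer* at $x$ is the information given to a general method in problem I, and to a squared-norm method of order $p$ in problem II. Let $\mathcal A_t(x)$ be the answer obtained after replacing every vector of rank greater than $t$ by zero.

**Lemma 3.7.** *If $t\ge1$ and all vectors of rank at least $t$ are dormant at $x$, then the answer at $x$ is $\mathcal A_t(x)$.*

*Proof.* The functions $\iota,\zeta,\gamma,h$ are constant on $(-1/2,1/2)$. Near $x$, the replacement therefore leaves $H$, every $A_j$, and every $\iota(k_j)$ unchanged.

Consider the terms with index $i$ in block $j$. They involve no vector of higher rank than $u_{j,i}$, so they are unchanged if that rank is at most $t$. Otherwise $u_{j,i}$ and its predecessor ($u_{j,i-1}$, or $\hat u_{j-1}$ if $i=1$) are dormant, both before and after the replacement.

In problem I these terms then vanish near $x$. In problem II we have $a_{i-1}=a_i=0$ at $x$. Thus $\phi_ia_{i-1}^pa_i$ and its derivatives up to order $p$ vanish there. By (3.3) and the binomial series,

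$$(I-\phi_iB_i)^{1/2}V_i^{\otimes q}-V_i^{\otimes q}$$

and its derivatives up to order $q-1=(p-1)/2$ also vanish there. These two expressions contain all the remaining dependence of $G^{\rm II}$ and $R$, respectively, on the replaced vectors. ∎

We can now prove the main result.

**Theorem 3.8.** *For every $p\ge1$ there are positive constants $L,\kappa,\epsilon_0$, depending only on $p$, with the following property. For $\epsilon\le\epsilon_0$, $\sigma_1\in(0,1/4]$, and $\sigma_2\in[1,2]$, there is an integer*

$$N\ge\kappa\,\epsilon^{-1-(1+\sigma_2)/p}$$

*for which the following statements hold.*

*(i) For every general method, there is a feasible problem (2.1) with a compact box and one nonlinear constraint, satisfying A1–A2, such that with probability at least $1/2$ none of the first $N$ evaluation points satisfies (K) or (D).*

*(ii) Let $p\ge3$ be odd. For every squared-norm method of order $p$, there is a feasible problem (2.1) with a compact box, satisfying A1–A3, such that none of the first $N$ evaluation points satisfies (K) or (D).*

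*Proof.* By (3.5), $N=JT\ge\ell/(4\epsilon r)$, which has the stated order. Choose $n=mn'$ with $n'\ge N$ and $6N^2\exp(-nr^2/800)\le1/2$. Use problem I for (i) and problem II for (ii).

Draw all sign vectors uniformly and independently. Simulate the method by answering its $t$th evaluation point $x^{(t)}$ with $\mathcal A_t(x^{(t)})$. If the method stops or is undefined on these answers, repeat its last point. In problem II, choose each $u_{j,i}$ of rank $t$ just before giving the $t$th answer. By Lemma 3.2, we may take it admissible and orthogonal to the $Y_i^j$-components of $x^{(1)},\dots,x^{(t)}$.

The point $x^{(t)}$ is independent of the sign vectors of rank at least $t$. For a random sign vector $u$ and fixed $X$, Hoeffding's inequality gives

$$\mathbb P\big(|e_u(X)|\ge r/2\big)\le2\exp(-nr^2/800).$$

There are at most $3N$ sign vectors. With probability at least $1/2$, therefore, every vector of rank at least $t$ is dormant at $x^{(t)}$, for all $t\le N$.

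On this event, Lemma 3.7 shows that the simulation is the true run of the method. Also, $\hat u_J$ has rank $N$, so $k_J<1/2$ at all $N$ points. By Lemmas 3.5 and 3.6, none of them passes either test. Averaging over the sign vectors gives a fixed problem as required in (i). Any outcome in the event gives (ii). The assumptions hold by Lemma 3.4. ∎

## 4. Matching upper bounds

The upper bounds combine known ideas. The outer loop is Phase 2 of FTarget applied to the rescaled objective $\xi f$. The inner steps use regularized Taylor models [3] and, in part (ii) below, Taylor models of the residuals inside the norm, as in [6, 7]. Let

$$\Phi(x,t)=\theta(x)+[\xi f(x)-t]_+^2,\qquad\omega=\psi\epsilon/4.$$

**Algorithm 4.1.** For $k=0,1,\dots$, perform the following steps.

- **Step 1.** Set $t_k=\xi f(x_k)-\sqrt{\epsilon^2-\theta(x_k)}$.
- **Step 2.** Starting from $x_k$, find $x_{k+1}$ with $\Phi(x_{k+1},t_k)\le\epsilon^2$ and $\|\nabla\Phi(x_{k+1},t_k)\|\le\omega$.
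- **Step 3.** Stop if $x_{k+1}$ satisfies (K) or (D).

**Theorem 4.1.** *Let $p\ge1$ and let $\epsilon$ be small. With constants depending only on $p$, $L$, and $\sigma_1$, Step 2 can be implemented deterministically so that Algorithm 4.1 stops after*

*(i) $O(\epsilon^{-1-(1+\sigma_2)/p})$ evaluations of $\|c\|^2$ and its first $p$ derivatives, under A1–A2;*

*(ii) $O(\epsilon^{-1-\sigma_2/p})$ evaluations of $c$ and its first $p$ derivatives, under A1–A3.*

*Proof.* Put $\tau=[\xi f(x_{k+1})-t_k]_+$, so that $\nabla\Phi=\nabla\theta+2\tau\xi\nabla f$ at $x_{k+1}$. If $2\tau\xi\ge\psi/4$, then (K) holds with $\pi=1/(2\tau\xi)$. Otherwise $\|\nabla\theta\|\le\omega+\psi/4\le\psi$ and $\tau\le\epsilon/32$. If the algorithm does not stop, we therefore have

$$\theta(x_{k+1})\le0.99\epsilon^2,\qquad\xi f(x_{k+1})\le t_k+\tau\le\xi f(x_k)-\epsilon/20.$$

By A1, there are $O(\xi/\epsilon)$ outer iterations. We now fix $t_k$ and omit it from the notation.

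(i) At the current point $y$, let $M(s)$ be $\Phi(y+s)$ with $\|c\|^2$ replaced by its Taylor polynomial of degree $p$. A *short step* is a global minimizer of

$$M(s)+\frac{2L}{(p+1)!}\|s\|^{p+1}\quad\text{over}\quad\|s\|\le\rho=\Big(\frac{p!\,\omega}{3L}\Big)^{1/p}.$$

By A2, it decreases $\Phi$ by at least $L\|s\|^{p+1}/(p+1)!$. If $\|s\|<\rho$, stationarity of the minimizer gives $\|\nabla\Phi(y+s)\|\le3L\|s\|^p/p!\le\omega$, and Step 2 is complete. Otherwise the decrease is at least $\omega\rho/(3(p+1))$.

Since $\Phi$ starts at $\epsilon^2$, Step 2 takes $O(\epsilon^2/(\omega\rho))=O(1/(\xi\rho))$ evaluations. The total is $O(1/(\epsilon\rho))$, as claimed.

(ii) Let

$$\Delta=\Big(\frac{\omega}{40(p+1)L\epsilon}\Big)^{1/p},\qquad e=L\Delta^{p+1}.$$

Replacing $c$ by its Taylor polynomial of degree $p$ at $y$ gives a model of $\sqrt\Phi$ with error at most $e$ on the ball of radius $\Delta$ about $y$. Minimize this model globally on the ball. If the predicted decrease is at least $2e$, move to the minimizer and repeat. Each move decreases $\sqrt\Phi$ by at least $e$, so there are at most $\epsilon/e=O(1/(\xi\Delta))$ moves.

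When no move is made, $\sqrt\Phi\ge\sqrt{\Phi(y)}-3e$ on the ball. Hence, on the ball,

$$\Phi\ge\Phi(y)-6\epsilon e>\Phi(y)-\frac{\omega\Delta}{6(p+1)}.$$

Now take short steps from $y$. For small $\epsilon$ we have $\rho\le\Delta$. A run of $\lfloor\Delta/\rho\rfloor$ steps of full length would stay in the ball and decrease $\Phi$ by at least $\omega\Delta/(6(p+1))$, which is impossible. Step 2 therefore ends within $\Delta/\rho=O(\epsilon^{-1/p})=O(1/(\xi\Delta))$ short steps. The total is $O(1/(\epsilon\Delta))$, as claimed. ∎

## 5. Discussion

Table 5.1 compares the results with the Phase 2 entries of [2, Table 4.1].

**Table 5.1.** *Exponent $a$ in the evaluation count $\epsilon^{-a}$ for reaching (K) or (D) from an approximately feasible point.*

| Setting | $\sigma_2=1$ | $\sigma_2\in(1,2)$ | $\sigma_2=2$ |
|---|---|---|---|
| Upper bound of [2] | $1+\frac2p$ | $\sigma_2+\frac{1+\sigma_2}p$ | $2+\frac3p$ |
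| **Exact:** A1–A2, general methods, all $p\ge1$ | $1+\frac2p$ | $1+\frac{1+\sigma_2}p$ | $1+\frac3p$ |
| **Exact:** A1–A3, squared-norm methods, odd $p\ge3$ | $1+\frac2p$ | $1+\frac{1+\sigma_2}p$ | $1+\frac3p$ |
| Upper bound: A1–A3, $p$ derivatives of $c$ | $1+\frac1p$ | $1+\frac{\sigma_2}p$ | $1+\frac2p$ |

The last two rows concern the same problems and the same tests, so the gap between them is due entirely to the available information. For $\sigma_2=1$, the exponent $1+2/p$ is the unconstrained exponent with $p$ replaced by $p/2$. In this sense, squaring the constraints halves the order of the model. For $p=1,2$, upper bounds with exponent $1+3/p$ are already known, up to logarithms, for the quadratic penalty method [8].

From an arbitrary starting point, Phase 1 adds $O(\epsilon^{-\sigma_2(p+1)/p})$ evaluations [2]. For $\sigma_2=1$ this is of lower order than $\epsilon^{-1-2/p}$, so the overall bound of [2] is optimal in our two settings. For larger $\sigma_2$, Phase 1 may dominate the improved Phase 2 bound.

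The form of the multipliers plays different roles in the two parts of Theorem 3.8. In part (i), $c^{\rm I}$ is nonnegative, so the constraint can be written as $c^{\rm I}\le0$ without changing $\theta$. It is positive at the points considered, and (K) then covers every nonnegative multiplier for this inequality. In part (ii), proportionality to $c(x)$ is essential. The starting point of problem II would pass a KKT test with multiplier $1/\xi$ for $c_0$ and zero for the other constraints. Part (ii) is thus a lower bound for the certificate returned by FTarget and by quadratic penalty methods. It does not cover methods that use other multiplier estimates.

The hard problems depend on $\epsilon$, and their dimension grows as $\epsilon\to0$. We have not determined the exact complexity of squared-norm methods under A3 for $p=1$ or even $p$. For even $p\ge4$, applying Theorem 3.8(ii) with $p+1$ in place of $p$ gives the lower exponent $1+(1+\sigma_2)/(p+1)$.

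## 6. Conclusions

For the stopping tests of [2] with $\sigma_1\le1/4$, we have found the exact dimension-independent order of Phase 2 in two settings. The bound $O(\epsilon^{1-2(p+1)/p})$ is optimal for every $p$ under the smoothness used to prove it. For odd $p\ge3$, it remains optimal among deterministic squared-norm methods on uniformly smooth constraints, whatever their inner solver or target rule. Rescaling the objective reduces the bounds for $\sigma_2>1$ to the optimal order.

It remains open whether randomization helps squared-norm methods on uniformly smooth constraints, and what their exact complexity is for even $p\ge4$.
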